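# Simultaneous error bounds for Ritz vectors and invariant subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of an entire approximate spectral decomposition of a Hermitian matrix. The error is measured by the angle $\Theta$ of the smallest unitary transformation that takes every approximate invariant subspace to the exact one. Our bounds depend neither on the dimension nor on the number of subspaces.

If the residual norm is $\tau<1$ times the gap between exact and approximate eigenvalues of different groups, then $\Theta\le\pi\tau/2$. This is optimal for every $\tau$ and every number $m\ge2$ of subspaces, and gives a sharp answer to Question 10.2 of Davis and Kahan. Each approximate eigenvalue can also be given its own gap: if the residual, scaled on both sides by the inverse square roots of these gaps, has norm $\eta<1/2$, then $\Theta\le2\arctan2\eta$.

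For Ritz values in an interval separated from the unwanted eigenvalues, and residuals below an explicit threshold, we deduce a bound for the whole matrix of Ritz vectors in which the small gaps enter only at second order. The first bound extends to the SVD and to bounded perturbations of self-adjoint operators.

## 1. Introduction

An eigensolver usually returns many vectors, and they are then used together as a basis. The classical error bounds treat one vector or one subspace at a time. For a Hermitian matrix $A$ and an approximate eigenpair $(\hat\lambda_j,\hat x_j)$ with residual $r_j=A\hat x_j-\hat\lambda_j\hat x_j$, the Davis–Kahan theorem [7] gives
$$\sin\angle(x_j,\hat x_j)\le\frac{\|r_j\|}{\mathrm{gap}_c},\tag{1.1}$$
where $\mathrm{gap}_c$ separates $\hat\lambda_j$ from the other exact eigenvalues. Combining $k$ such bounds into a spectral-norm bound for $X-\hat X$ can lose a factor $\sqrt k$. A bound for the span avoids this factor, but says nothing about mixing among the vectors.

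Davis and Kahan were aware of this limitation. Their Question 10.2 asks for analogues of their theorems when the space is split into three subspaces rather than two. Nakatsukasa [15] took up the question for the Rayleigh–Ritz process (R-R) and bounded the error in one of the three subspaces. He found that a Ritz vector stays meaningful until the residual reaches about $\sqrt{\mathrm{gap}\cdot\mathrm{Gap}}$. Here gap is the small distance to the neighboring Ritz values, and Gap is the large distance to the part of the spectrum that is not being approximated.

Here we treat any number of subspaces and bound all of them at once. Let $\Theta$ be the smallest angle of a single unitary matrix that maps each approximate subspace onto the exact one, and let $R=A\hat X-\hat X\hat\Lambda$. Our first result (Theorems 3.1 and 3.3) is
$$\Theta\le\frac\pi2\,\frac{\|R\|}{\mathrm{gap}_c}\qquad\text{if }\|R\|<\mathrm{gap}_c .\tag{1.2}$$
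The groups of eigenvalues may interlace in any way. For every number $m\ge2$ of subspaces and every value of the ratio, the right-hand side is the exact worst case.

Our second result shows that the geometric mean found in [15] is an instance of a general rule. Let $D$ be the diagonal matrix that records, for each approximate eigenvalue, its distance to the approximate eigenvalues of the other groups. Then (Theorem 4.1)
$$\Theta\le2\arctan2\eta\qquad\text{if }\eta:=\|D^{-1/2}\hat X^*RD^{-1/2}\|<\tfrac12 .\tag{1.3}$$
Thus the coupling between two vectors need only be small relative to the geometric mean of their own gaps.

Third, consider $k$ Ritz vectors whose Ritz values lie in an interval at distance $\mathrm{Gap}_c$ from the $n-k$ unwanted eigenvalues. When the two quotients below are small, Theorem 5.1 gives
$$\|X-\hat X\|\lesssim\frac{\|R\|}{\mathrm{Gap}_c}+4\,\frac{\|RD^{-1/2}\|^2}{\mathrm{Gap}_c},$$
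with no dependence on $k$. If one common gap is used in $D$, the constant 4 becomes $\pi/2$, which is optimal. Sections 6 and 7 extend (1.2) to singular subspaces and to Hilbert space.

The closest earlier results are as follows. Davis [6] studied the rotation of a full set of spectral subspaces, with estimates in the Frobenius norm. For two subspaces with interlaced spectra, the Fourier method of Bhatia, Davis and McIntosh [5], with an extremal function of Sz.-Nagy, gives $\sin\Theta\le\frac\pi2\|R\|/\mathrm{gap}_c$; see [4, Ch. VII]. McEachin [13] showed that this constant cannot be reduced. We use the same Fourier representation, and (1.2) to first order follows readily from it. The exact bound needs a new filter that depends on the size of the residual.

Bounds that are uniform in the number of clusters also appear in quantum perturbation theory [18], for perturbations small relative to the smallest gap. The recent papers [2, 9, 10] refine the bounds for one eigenvalue, one eigenvector or one subspace. Two-sided scaling as in (1.3) is familiar from relative perturbation theory [3, 19], where one scales by the eigenvalues. Weighting by local gaps goes back to Montgomery and Vaughan's form of Hilbert's inequality [14].

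*Notation.* $\|\cdot\|$ is the spectral norm and $|||\cdot|||$ is any unitarily invariant norm. We write $|T|=(T^*T)^{1/2}$, and $\preceq$ for the positive semidefinite order. As in [15], approximate quantities carry a hat.

## 2. Setup

### 2.1. Two decompositions and the angle between them

Let $A\in\mathbb C^{n\times n}$ be Hermitian, $\hat X=[\hat x_1,\dots,\hat x_n]$ unitary, and $\hat\Lambda=\mathrm{diag}(\hat\lambda_j)$ real. Put
$$\hat A=\hat X\hat\Lambda\hat X^*,\qquad E=A-\hat A,\qquad R=A\hat X-\hat X\hat\Lambda=E\hat X .$$
Split the indices into $m\ge2$ nonempty groups. Let $\hat X_i$ and $\hat\Lambda_i$ be the blocks belonging to group $i$, and let $\hat P_i=\hat X_i\hat X_i^*$. The data are of *Ritz type* if $\hat\Lambda_i=\hat X_i^*A\hat X_i$ for all $i$. The upper bounds of Theorems 3.1 and 4.1 do not require this.

An exact decomposition consists of mutually orthogonal projectors $P_1,\dots,P_m$ that commute with $A$ and sum to $I$. A matrix $T$ *intertwines* the two decompositions if $T\hat P_i=P_iT$ for all $i$. Equivalently, $P_iT\hat P_j=0$ for $i\ne j$.

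A *rotation* is a unitary intertwiner $U$. If its eigenvalues are $e^{\mathrm i\alpha_j}$ with $|\alpha_j|\le\pi$, we set $\angle(U)=\max_j|\alpha_j|$ and $\sin\Theta(U)=\mathrm{diag}(|\sin\alpha_j|)$. Define
$$\Theta=\min\{\angle(U):U\text{ is a rotation}\}.$$

The bases $X=[X_1,\dots,X_m]$ with $X_i$ an orthonormal basis of $\operatorname{ran}P_i$ are exactly the matrices $U\hat X$. Hence
$$\min_X\|X-\hat X\|=2\sin(\Theta/2)\le\Theta .\tag{2.1}$$
Also $\operatorname{Re}v^*Uv\ge\cos\angle(U)$ for unit $v$. So $\Theta$ bounds the principal angles between any sum of approximate subspaces and the corresponding exact sum. For $m=2$ it equals the largest principal angle [7].

### 2.2. From intertwiners to rotations

Intertwiners form a linear space, so they are easier to construct than rotations. A standard polar decomposition argument converts one into the other.

**Lemma 2.1.** *Let $T$ be an intertwiner and $0\le\theta<\pi/2$. Suppose that $v^*Tv\ne0$ and $|\arg v^*Tv|\le\theta$ for all $v\neq0$. This holds in particular if $\|I-T\|\le\sin\theta$. Then $U=T|T|^{-1}$ is a rotation, $\angle(U)\le\theta$, and $|||\sin\Theta(U)|||\le|||I-T|||$.*

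*Proof.* The hypothesis makes $T$ invertible. Since $T^*T\hat P_i=T^*P_iT$ is Hermitian, $|T|$ commutes with each $\hat P_i$, so $U$ is a rotation. If $Uv=e^{\mathrm i\alpha}v$, then $v^*Tv=e^{\mathrm i\alpha}v^*|T|v$, so $|\alpha|\le\theta$.

Finally, the skew-Hermitian part of $U^*(I-T)=U^*-|T|$ is $(U^*-U)/2$, whose singular values are $|\sin\alpha_j|$. ∎

## 3. The optimal bound for a common gap

Let $\mathrm{gap}_c>0$ be such that $|\lambda-\hat\lambda|\ge\mathrm{gap}_c$ whenever $\lambda$ is an eigenvalue of $A$ on $\operatorname{ran}P_i$ and $\hat\lambda$ belongs to a group $j\ne i$.

**Theorem 3.1.** *If $\|R\|<\mathrm{gap}_c$, then $\operatorname{rank}P_i=\operatorname{rank}\hat P_i$ for all $i$, and*
$$\Theta\le\frac\pi2\,\frac{\|R\|}{\mathrm{gap}_c}.\tag{3.1}$$
*If $\|R\|<\frac2\pi\mathrm{gap}_c$, there is also a rotation $U_0$ with $\angle(U_0)<\pi/2$ such that, in every unitarily invariant norm,*
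$$|||\sin\Theta(U_0)|||\le\frac\pi2\,\frac{|||R|||}{\mathrm{gap}_c}.\tag{3.2}$$

The plan is to average $e^{\mathrm itA}e^{-\mathrm it\hat A}$ against a filter that removes all frequencies of modulus at least $\mathrm{gap}_c$. Any such average is an intertwiner. The work lies in choosing the filter so that the average is as close to $I$ as possible.

Fix $0\le\tau<1$ and put $\theta=\pi\tau/2$. Let $h$ be the $2\pi$-periodic triangular wave with $h(t)=\pi/2-|t|$ on $[-\pi,\pi]$. It is the extremal function of the Bohr–Favard inequality [1]. Set
$$s(t)=\sin(\tau h(t)),\qquad c(t)=\cos(\tau h(t))\ge\cos\theta>0 .$$
For $|\omega|\le1$ define
$$d(\omega)=\int_{-\pi/2}^{\pi/2}\cos\tau u\,\cos\omega u\,du>0,\qquad W_\tau(\omega)=\frac{\pi\cos\theta\,\cos(\pi\omega/2)}{d(\omega)},$$
and let $W_\tau(\omega)=0$ for $|\omega|>1$. Let $w(t)=\frac1{2\pi}\int_{-1}^1W_\tau(\omega)e^{\mathrm i\omega t}d\omega$, a real even function.

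**Lemma 3.2.** *The function $w$ is integrable. There is an integrable $q\ge0$ such that every bounded Lipschitz function $f$ satisfies*
$$f(0)-\int_{\mathbb R}wf\,dt=\int_{\mathbb R}q\,(\tau sf+h'cf')\,dt .\tag{3.3}$$
*Moreover $\int q=\sin\theta/\tau$, read as $\pi/2$ when $\tau=0$.*

*Proof.* We first count the zeros of the entire function $w$. On $[-1,1]$ the function $W_\tau$ is smooth and even, with $W_\tau(1)=0$ and $W_\tau'(1)\ne0$. Three integrations by parts give
$$z^2w(z)=\frac{W_\tau'(1)}{\pi}\cos z+O\big(e^{|\operatorname{Im}z|}/|z|\big).$$
In particular $w(t)=O(t^{-2})$ on the real line, and $\int w(t)e^{\mathrm i\omega t}dt=W_\tau(\omega)$.

On the boundary of the square $|\operatorname{Re}z|,|\operatorname{Im}z|<N\pi$, with $N$ a positive integer, we have $|\cos z|\ge e^{|\operatorname{Im}z|}/3$. By Rouché's theorem, $w$ has exactly $2N-2$ zeros in this square for all large $N$.

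Next we locate them. On $[j\pi,(j+1)\pi]$ we have $c(t)=\cos\tau(t-t_j)$ with $t_j=(j+\frac12)\pi$. So for $j\ge0$,
$$\int_{j\pi}^{(j+1)\pi}wc\,dt=\frac1{2\pi}\int_{-1}^1W_\tau(\omega)d(\omega)\cos(\omega t_j)\,d\omega=\begin{cases}\frac12\cos\theta,&j=0,\\0,&j\ge1,\end{cases}\tag{3.4}$$
because the functions $\cos\omega t_j$ are orthonormal on $[-1,1]$.

Since $c>0$, the function $w$ vanishes somewhere in each open interval $(j\pi,(j+1)\pi)$ with $j\ge1$. These zeros and their mirror images exhaust the count. Hence each such interval contains exactly one zero, which is simple, and there are no other zeros on $[0,\infty)$. As $w(0)>0$, the sign of $w((j+1)\pi)$ is $(-1)^j$.

For $t\ge0$ put $p(t)=\int_t^\infty wc$. By (3.4), $p(0)=\frac12\cos\theta$ and $p(j\pi)=0$ for $j\ge1$. It follows that $p(t)=O(t^{-2})$.

On $[0,\pi]$ we have $p\ge0$. On each later interval $[j\pi,(j+1)\pi]$, the function $p$ vanishes at both ends and $p'=-wc$ changes sign once. So $p$ has the sign $(-1)^j$ of $w$ at the right end. In all cases the sign of $p$ is that of $-h'$.

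Define $q(t)=|p(|t|)|/c(t)^2$. For $t>0$ we have $h'q=-p/c^2$ and $c'=-\tau h's$ almost everywhere, so
$$q\,(\tau sf+h'cf')=-\frac p{c^2}\,(cf'-c'f)=-p\,(f/c)' .$$
Integrating by parts and using $c(0)=\cos\theta$, the integral of this over $(0,\infty)$ is $\frac12f(0)-\int_0^\infty wf$. Adding the same identity for $f(-t)$ gives (3.3).

Finally take $f=s/\tau$, or $f=h$ if $\tau=0$. Then $\tau sf+h'cf'=s^2+c^2=1$. Since $f(t+\pi)=-f(t)$, its uniformly convergent Fourier series contains only odd frequencies. $W_\tau$ vanishes at these, so $\int wf=0$. Hence $\int q=f(0)$. ∎

*Proof of Theorem 3.1.* Scale so that $\mathrm{gap}_c=1$, and take $\tau=\|R\|=\|E\|$. Let
$$V(t)=e^{\mathrm itA}e^{-\mathrm it\hat A},\qquad T=\int_{\mathbb R}w(t)V(t)\,dt .$$
If $Ax=\lambda x$, then
$$x^*T\hat x_j=W_\tau(\lambda-\hat\lambda_j)\,x^*\hat x_j .\tag{3.5}$$
This vanishes when $x$ and $\hat x_j$ belong to different groups, so $T$ is an intertwiner.

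We have $V'(t)=\mathrm i\,e^{\mathrm itA}Ee^{-\mathrm it\hat A}$. Applying (3.3) to each entry of $V$ gives
$$I-T=\int_{\mathbb R}q(t)\,e^{\mathrm itA}\big(\tau s(t)I+\mathrm i\,h'(t)c(t)E\big)e^{-\mathrm it\hat A}\,dt .\tag{3.6}$$
Because $E$ is Hermitian, the middle factor is normal, with norm $(\tau^2s^2+c^2\|E\|^2)^{1/2}=\tau$. Therefore $\|I-T\|\le\tau\int q=\sin\theta$. Lemma 2.1 gives (3.1) and the equality of ranks.

For (3.2), build $T_0$ from the filter $W_0$ instead. Then (3.6) holds with $s=0$ and $c=1$, so $|||I-T_0|||\le\frac\pi2|||E|||$. In particular $\|I-T_0\|<1$, and Lemma 2.1 applies again. ∎

**Remark 3.1 (The rotation is explicit).** Evaluating $d(\omega)$ gives
$$W_\tau(\omega)=\frac{\theta^2-\alpha^2}{\theta\tan\theta-\alpha\tan\alpha},\qquad\alpha=\frac{\pi\omega}2,\quad|\omega|<1 .$$
At $\tau=0$ this is the classical multiplier $\alpha\cot\alpha$. The rotation is obtained by weighting the inner products as in (3.5) and taking a polar factor. When every group is a single vector, this simply chooses the phases so that $x_j^*\hat x_j>0$.

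**Remark 3.2 (Using computed quantities only).** Let gap be a lower bound for the distance between approximate eigenvalues of different groups, and suppose that $\|R\|<\mathrm{gap}/2$. Every eigenvalue of $A$ is within $\|R\|$ of exactly one group, and this defines the $P_i$. We may take $\mathrm{gap}_c=\mathrm{gap}-\|R\|$, so
$$\Theta\le\frac\pi2\,\frac{\|R\|}{\mathrm{gap}-\|R\|}<\frac\pi2 .\tag{3.7}$$
See [17] for the history of the threshold $1/2$ when $m=2$. We claim optimality of (3.7) only to first order in $\|R\|$.

### 3.1. Sharpness

**Theorem 3.3.** *Let $m\ge2$ and $0<\tau<1$. Over all dimensions and all data of Ritz type with $m$ groups and $\|R\|\le\tau\,\mathrm{gap}_c$, the supremum of $\Theta$ is $\pi\tau/2$.*

*Proof.* Fix $\varepsilon>0$. Let $g$ be a Fejér mean of high order of $\tau'h$, with $\tau'$ slightly below $\tau$. Then $g$ is a real trigonometric polynomial with only odd frequencies, and
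$$\|g'\|_\infty<\tau,\qquad \pi\tau/2-\varepsilon<\|g\|_\infty<\pi/2 .$$

On $\ell^2(\mathbb Z)$ let $N=\mathrm{diag}(j)$, and let $\Phi$ be the banded Laurent matrix with symbol $g$. The commutator $\Psi=[N,\Phi]$ is the Laurent matrix with symbol $-\mathrm ig'$, so it commutes with $\Phi$. For a large integer $\ell$ put
$$\chi=\mathrm{diag}\big(\max(1-|j|/\ell,0)\big),\qquad G=\chi\Phi\chi .$$
Then $[N,G]=\chi\Psi\chi$. By bandedness, $[\chi,\Phi]$ and $[\chi,\Psi]$ have norm $O(1/\ell)$, and hence so does $[G,[N,G]]$. Since $\chi\to I$ strongly, $\|G\|$ tends to $\|g\|_\infty$ from below.

Restrict to the indices $|j|<\ell$, which carry $G$. By Taylor's formula,
$$A:=e^{\mathrm iG}Ne^{-\mathrm iG}=N-\mathrm i\chi\Psi\chi+O(1/\ell).$$
Let group 1 consist of the odd indices, and divide the even indices among the other $m-1$ groups. Let $\hat P_i$ be the coordinate projectors, and put $P_i=e^{\mathrm iG}\hat P_ie^{-\mathrm iG}$ and $\hat A=\sum\hat P_iA\hat P_i$. These data are of Ritz type.

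The matrix $\chi\Psi\chi$ couples only indices of opposite parity, so $\hat A=N+O(1/\ell)$. Thus we may take $\mathrm{gap}_c=1-O(1/\ell)$, while $\|R\|\le\|g'\|_\infty+O(1/\ell)$. For large $\ell$ this gives $\|R\|\le\tau\,\mathrm{gap}_c$.

With the odd indices first, $G=\begin{bmatrix}0&B^*\\B&0\end{bmatrix}$, and the leading block of $e^{\mathrm iG}$ is $\cos|B|$. The largest principal angle between $\operatorname{ran}\hat P_1$ and $\operatorname{ran}P_1$ is therefore $\|B\|=\|G\|$. Hence $\Theta>\pi\tau/2-\varepsilon$ for large $\ell$. ∎

The condition $\|R\|<\mathrm{gap}_c$ cannot be relaxed either. Take $A=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus[10]$ and $\hat A=\mathrm{diag}(0,0,10)$. Use the approximate groups $\{e_1\},\{e_2,e_3\}$ and the exact subspaces spanned by $\{e_1,e_2\},\{e_3\}$. Then $\|R\|=\mathrm{gap}_c=1$, and no rotation exists.

## 4. Bounds with individual gaps

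Theorem 3.1 compares the whole residual with the smallest gap. As stressed in [15], both gaps and residuals can vary by orders of magnitude. We now give each $\hat\lambda_j$ its own number $\delta_j>0$, subject to
$$|\hat\lambda_j-\hat\lambda_l|\ge\tfrac12(\delta_j+\delta_l)\quad\text{whenever }j,l\text{ are in different groups}.\tag{4.1}$$
For example, $\delta_j$ can be the distance from $\hat\lambda_j$ to the other groups, or any positive lower bound for it.

Let $D=\mathrm{diag}(\delta_j)$. Let $\Omega_i$ be the union of the intervals $(\hat\lambda_j-\delta_j/2,\hat\lambda_j+\delta_j/2)$ over $j$ in group $i$. By (4.1) the open sets $\Omega_i$ are disjoint.

**Theorem 4.1.** *Assume (4.1), and suppose that*
$$\eta:=\|D^{-1/2}\hat X^*RD^{-1/2}\|<\tfrac12 .$$
*Then the spectrum of $A$ lies in $\bigcup\Omega_i$. If $P_i$ is the spectral projector of $A$ for $\Omega_i$, the unitary polar factor $U$ of $\sum_iP_i\hat P_i$ is a rotation, and*
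$$\Theta\le\angle(U)\le2\arctan2\eta\le4\eta .\tag{4.2}$$

This $U$ is the canonical rotation of [6]. A Fourier filter has only one scale, so we use a different argument, based on the monotonicity of the resolvent as in Löwner's theory.

*Proof.* Work in the basis $\hat X$, so that $\hat A=\hat\Lambda$. Put $A_\pm=\hat\Lambda\pm\eta D$. The hypothesis says that $A_-\preceq A\preceq A_+$.

*Step 1: monotonicity.* Let $\mu$ be real and outside $\bigcup\Omega_i$. Then $\|D^{1/2}(\mu-\hat\Lambda)^{-1}D^{1/2}\|\le2$. Since $2\eta<1$, the matrix $\mu-B$ is invertible for every $B$ with $A_-\preceq B\preceq A_+$. This proves the claim about the spectrum.

Along a segment $B(t)$ with $B'\succeq0$, the derivative of $(\mu-B)^{-1}$ is $(\mu-B)^{-1}B'(\mu-B)^{-1}\succeq0$. Hence
$$(\mu-A_-)^{-1}\preceq(\mu-A)^{-1}\preceq(\mu-A_+)^{-1}.\tag{4.3}$$

*Step 2: a rational function that separates the groups.* Fix a nonempty set $S$ of groups, and define the reflections
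$$J_S=I-2\sum_{i\in S}P_i,\qquad\hat J_S=I-2\sum_{i\in S}\hat P_i .$$
The closure of $\bigcup_{i\in S}\Omega_i$ is a finite union of disjoint intervals $[a_\nu,b_\nu]$. Their endpoints lie in no $\Omega_i$. Let
$$F(x)=\prod_\nu\frac{x-b_\nu}{x-a_\nu}.$$
Then $F<0$ on $\Omega_i$ for $i\in S$, and $F>0$ on the other $\Omega_i$. Because zeros and poles alternate,
$$F(x)=1+\sum_\nu\frac{\alpha_\nu}{a_\nu-x},\qquad\frac1{F(x)}=1-\sum_\nu\frac{\beta_\nu}{b_\nu-x},\qquad\alpha_\nu,\beta_\nu>0 .$$
Put $G=F(A)+F(A)^{-1}$. It is invertible and $J_SG=|G|$. By (4.3),
$$G_-:=F(A_-)+F(A_+)^{-1}\preceq G\preceq F(A_+)+F(A_-)^{-1}=:G_+ .\tag{4.4}$$

*Step 3: the enclosure is narrow in a relative sense.* We have
$$\frac{F'(x)}{F(x)}=\sum_\nu\Big(\frac1{x-b_\nu}-\frac1{x-a_\nu}\Big).$$
Moving away from $x$ in either direction, the terms alternate in sign and decrease in modulus. So the sum over each side is bounded by its nearest term. No endpoint is closer than $\delta_j/2$ to $\hat\lambda_j$. Hence, for $|y|<\delta_j/2$,
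$$\Big|\frac{F'}{F}(\hat\lambda_j+y)\Big|\le\frac1{\delta_j/2+y}+\frac1{\delta_j/2-y}.$$
Write $f_\pm=F(\hat\lambda_j\pm\eta\delta_j)$; these have the same sign. Integrating over $|y|\le\eta\delta_j$ gives
$$\Big|\log\frac{f_+}{f_-}\Big|\le2\log\frac{1+2\eta}{1-2\eta}=\log\frac{1+\varepsilon}{1-\varepsilon},\qquad\varepsilon:=\frac{4\eta}{1+4\eta^2}.$$

The matrices $G_\pm$ are diagonal, with $j$th entries $g_\pm=(1+f_+f_-)/f_\mp$. Both entries have the sign of $(\hat J_S)_{jj}$, and $g_+/g_-=f_+/f_-$. Therefore $|g_+-g_-|\le\varepsilon|g_++g_-|$. With the positive diagonal matrix $M=\frac12|G_++G_-|$, (4.4) now yields
$$G=M^{1/2}(\hat J_S+H)M^{1/2},\qquad\|H\|\le\varepsilon .\tag{4.5}$$

*Step 4: the angle between the reflections.* This step is a relative double-angle estimate, of the kind studied in [8]. Suppose $J_S\hat J_Sv=e^{\mathrm i\alpha}v$ with $v\ne0$ and $|\alpha|\le\pi$. Then $\hat J_Sv=e^{\mathrm i\alpha}J_Sv$. With $y=M^{1/2}v$, (4.5) gives
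$$e^{-\mathrm i\alpha}\,v^*|G|v=v^*\hat J_SGv=\|y\|^2+y^*\hat J_SHy .$$
The right-hand side lies in the disc with center $\|y\|^2$ and radius $\varepsilon\|y\|^2$. Hence
$$|\alpha|\le\theta:=\arcsin\varepsilon=2\arctan2\eta<\pi/2 .$$

*Step 5: averaging.* Each $J_S\hat J_S$ is unitary. By Step 4, its numerical range lies in the convex set $\{z:|\arg z|\le\theta,\ \operatorname{Re}z\ge\cos\theta\}$. This is also true for $S=\emptyset$, where the product is $I$. In the average over all $S$ the cross terms cancel:
$$2^{-m}\sum_SJ_S\hat J_S=\sum_iP_i\hat P_i .$$
This intertwiner has numerical range in the same set, and Lemma 2.1 completes the proof. ∎

**Remark 4.1 (The Davis–Kahan bounds hold jointly).** The Hermitian matrix defining $\eta$ is similar to $\hat X^*RD^{-1}$, so $\eta\le\|RD^{-1}\|$. Suppose the $\hat\lambda_j$ are distinct, and let $\mathrm{gap}_j=\min_{l\ne j}|\hat\lambda_j-\hat\lambda_l|$. Then $A$ has a unitary eigenvector matrix $X$ with
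$$\|X-\hat X\|\le4\,\Big\|\Big[\frac{r_1}{\mathrm{gap}_1},\dots,\frac{r_n}{\mathrm{gap}_n}\Big]\Big\| .$$
No smallness assumption is needed here, since the right-hand side is at least 2 when $\eta\ge1/2$.

**Remark 4.2 (An example).** Let $\hat X=I$ and $\hat\lambda_j=j^2$, with each index its own group. Let $E_{jl}=\sqrt{jl}\,H_{jl}$ with $H$ Hermitian and $\|H\|<1$. Then $\|R\|$ can grow like $n$ while the smallest gap stays equal to 3, so (3.7) does not apply. But $\delta_j=2j$ satisfies (4.1), and (4.2) gives $\Theta\le2\arctan\|H\|$ for every $n$.

**Remark 4.3 (The constants).** The threshold $1/2$ cannot be raised. For $\hat\Lambda=\mathrm{diag}(-\frac12,\frac12)$, $D=I$ and $A=0$, we have $\eta=1/2$ and the two groups merge.

We have not determined the best constant $C$ in $\Theta\le C\eta+O(\eta^2)$. The examples of Theorem 3.3 show that $C\ge\pi/2$. A contour argument in the style of [11] shows that $C\le2$, as follows.

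Refine the groups so that each $\Omega_i$ is a single interval $(a_i,b_i)$. A rotation for the finer splitting also serves the original one. On the circle $\Gamma_i$ with diameter $[a_i,b_i]$, a Neumann series gives
$$(z-A)^{-1}-(z-\hat\Lambda)^{-1}=Y(z)M(z)Y(z),$$
where $Y(z)=D^{1/2}(z-\hat\Lambda)^{-1}$ and $\|M(z)\|\le\eta/(1-2\eta)$. Moreover
$$\frac1{2\pi}\oint_{\Gamma_i}\frac{\delta_j\,|dz|}{|z-\hat\lambda_j|^2}=\frac{\delta_j}2\Big|\frac1{\hat\lambda_j-a_i}-\frac1{\hat\lambda_j-b_i}\Big| .$$
This is at most 2 if $j$ is in group $i$. Its sum over all other $i$ is at most $\frac{\delta_j}2\int_{|y|\ge\delta_j/2}y^{-2}dy=2$.

The Cauchy–Schwarz inequality then gives $\|\sum_i(I-\hat P_i)P_i\hat P_i\|\le2\eta/(1-2\eta)$. The diagonal blocks $\hat P_i(I-P_i)\hat P_i$ of $I-\sum P_i\hat P_i$ have norm at most $16\eta^2$ by (4.2). Lemma 2.1 yields $\Theta\le2\eta+O(\eta^2)$.

## 5. Bounds for Ritz vectors

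From now on $\hat X\in\mathbb C^{n\times k}$ holds the Ritz vectors from a $k$-dimensional trial subspace, and $\hat\Lambda$ holds the Ritz values. The residual $R=[r_1,\dots,r_k]=A\hat X-\hat X\hat\Lambda$ satisfies $\hat X^*R=0$.

### 5.1. The geometric mean

Let $A_3$ be the compression of $A$ to the orthogonal complement of the trial subspace, as in [15]. Suppose the first $p\le k$ Ritz vectors are wanted. Define the following distances, assumed positive.

- Gap is the distance from $\{\hat\lambda_1,\dots,\hat\lambda_p\}$ to the spectrum of $A_3$.
- For $j\le p$, $\delta_j$ is the distance from $\hat\lambda_j$ to the other $n-1$ eigenvalues of $\hat\Lambda\oplus A_3$.
- For $p<j\le k$, $\delta_j$ is the distance from $\hat\lambda_j$ to $\{\hat\lambda_1,\dots,\hat\lambda_p\}$.

Apply Theorem 4.1 with $\hat A=\hat\Lambda\oplus A_3$. Use $p$ singleton groups and one group for everything else, and give the eigenvalues of $A_3$ the weight Gap. Then
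$$\eta=\Big\|\Big[\frac{r_1}{\sqrt{\delta_1\mathrm{Gap}}},\dots,\frac{r_k}{\sqrt{\delta_k\mathrm{Gap}}}\Big]\Big\| .$$
If $\eta<1/2$, there are orthonormal eigenvectors with $\|[x_1,\dots,x_p]-[\hat x_1,\dots,\hat x_p]\|\le4\eta$.

So the threshold $\sqrt{\mathrm{gap}\cdot\mathrm{Gap}}$ governs all the wanted vectors together, with each residual measured against its own gap. A sufficient condition is $\sum_j\|r_j\|^2/\delta_j<\mathrm{Gap}/4$, which has the form of the hypothesis for a single vector in [15, Thm. 4.1].

### 5.2. The small gaps enter at second order

For a single Ritz vector or subspace, the error in the direction of the other approximated eigenvectors is known to be quadratically small [12, 15, 16]. We now prove this for the whole matrix $\hat X$.

Split the $k$ Ritz pairs into groups. Choose $D=\mathrm{diag}(\delta_1,\dots,\delta_k)$ satisfying (4.1), and define $\Omega_i$ as before.

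**Theorem 5.1.** *Let $\mathcal X$ be a $k$-dimensional invariant subspace of $A$. Suppose that the eigenvalues of $A$ on $\mathcal X^\perp$ are at distance at least $\mathrm{Gap}_c>0$ from an interval containing all the Ritz values. Assume*
$$\sigma:=\frac{\|R\|}{\mathrm{Gap}_c}<1,\qquad\kappa:=\frac{\|RD^{-1/2}\|^2}{(1-\sigma^2)\,\mathrm{Gap}_c}<\frac12 .$$
*Then $\mathcal X$ has an orthonormal basis $X=[X_1,\dots,X_m]$, partitioned like $\hat X$, such that $X_i$ spans an invariant subspace with eigenvalues in $\Omega_i$, and*
$$\|X-\hat X\|\le\arcsin\sigma+2\arctan2\kappa .\tag{5.1}$$
*If $D=\mathrm{gap}\cdot I$, the basis can be chosen so that*
$$\|X-\hat X\|\le\arcsin\sigma+\frac\pi2\,\frac\kappa{1-\kappa}.\tag{5.2}$$

*Proof.* Write $\rho=\|RD^{-1/2}\|$ and $\gamma=\sqrt{1-\sigma^2}$. Let $X_\perp$ be an orthonormal basis of $\mathcal X^\perp$, and put $\Lambda_\perp=X_\perp^*AX_\perp$ and $Z=X_\perp^*\hat X$. Then
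$$\Lambda_\perp Z-Z\hat\Lambda=X_\perp^*R .$$
Under our separation assumption, the solution of this Sylvester equation has norm at most that of the right-hand side divided by $\mathrm{Gap}_c$ [7, §5]. Since $D$ commutes with $\hat\Lambda$, the same applies after multiplying on the right by $D^{-1/2}$. Thus
$$\|Z\|\le\sigma,\qquad\|ZD^{-1/2}\|\le\rho/\mathrm{Gap}_c .\tag{5.3}$$

By the polar decomposition, $\mathcal X$ has an orthonormal basis $Y$ for which $C=Y^*\hat X$ is positive definite. With $\Sigma=|Z|$ we have $C^2+\Sigma^2=I$. So $C$ and $\Sigma$ commute, and $C\succeq\gamma I$. Also $\|Y-\hat X\|^2=\|2I-2C\|\le2-2\gamma$, which gives
$$\|Y-\hat X\|\le\arcsin\sigma .\tag{5.4}$$

It remains to rotate inside $\mathcal X$. Let $L=Y^*AY$ and $K=L-\hat\Lambda$. We claim that
$$\|D^{-1/2}KD^{-1/2}\|\le\kappa .\tag{5.5}$$
Adding the identity $Y^*R=LC-C\hat\Lambda$ to its adjoint gives
$$CK+KC=Y^*R+R^*Y .$$
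Write $Z=Q\Sigma$ with $\|Q\|\le1$, and put $B=Q^*X_\perp^*R$. Then $\|B\|\le\|R\|$ and $\|BD^{-1/2}\|\le\rho$. Since $\hat X=YC+X_\perp Z$, the R-R condition $\hat X^*R=0$ reads $Y^*R=-C^{-1}\Sigma B$.

Let $\tilde B=\int_0^\infty e^{-tC}Be^{-tC}dt$. It solves $C\tilde B+\tilde BC=B$, and $\|\tilde B\|\le\|R\|/(2\gamma)$. By uniqueness for the Lyapunov equation,
$$K=-(N+N^*),\qquad N=C^{-1}\Sigma\tilde B .$$
Now $(I+C)\tilde B=B+\tilde B(I-C)$ and $I-C=(I+C)^{-1}\Sigma^2$. Therefore
$$N=\Sigma\,C^{-1}(I+C)^{-1}\big[B+\tilde B(I+C)^{-1}\Sigma^2\big].$$
The bounds (5.3) hold with $\Sigma$ in place of $Z$. Using them and $\sigma^2=1-\gamma^2$,
$$\|D^{-1/2}ND^{-1/2}\|\le\frac{\rho}{\mathrm{Gap}_c}\cdot\frac1{\gamma(1+\gamma)}\Big[\rho+\frac{\sigma^2\rho}{2\gamma(1+\gamma)}\Big]=\frac{\rho^2}{2\gamma^2\,\mathrm{Gap}_c}=\frac\kappa2 .$$
This proves (5.5).

Apply Theorem 4.1 to the $k\times k$ matrix $L$, with approximate eigenvalues $\hat\Lambda$ and approximate eigenvectors $I_k$. It gives a rotation $U$ with $\|U-I\|\le2\arctan2\kappa$. Then $X=YU$ has the required invariance properties, and
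$$\|X-\hat X\|\le\|U-I\|+\|Y-\hat X\| .$$
With (5.4) this is (5.1). If $D=\mathrm{gap}\cdot I$, then $\|K\|\le\kappa\,\mathrm{gap}$, and using (3.7) in place of Theorem 4.1 gives (5.2). ∎

**Remark 5.1 (What is needed to evaluate the bound).** The only input not supplied by R-R is the lower bound $\mathrm{Gap}_c$. If only residual norms are stored, one can use $\|R\|^2\le\sum_j\|r_j\|^2$ and $\|RD^{-1/2}\|^2\le\sum_j\|r_j\|^2/\delta_j$. A tight cluster of well converged Ritz values then does no harm, even if other residuals are much larger.

**Remark 5.2 (The constant $\pi/2$ in (5.2) is optimal).** Take $N$ and $G$ from the proof of Theorem 3.3, with $\tau<1/2$. Put $K=e^{\mathrm iG}Ne^{-\mathrm iG}-N$, so that $\|K\|\le\|[N,G]\|\le\tau$. Write $K=J|K|$ with $J$ a Hermitian unitary matrix commuting with $K$. Consider
$$A=\begin{bmatrix}N&\sqrt b\,|K|^{1/2}\\\sqrt b\,|K|^{1/2}&-bJ\end{bmatrix},\qquad\hat X=\begin{bmatrix}I\\0\end{bmatrix},$$
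with singleton groups and $\mathrm{gap}=1$.

As $b\to\infty$, block inversion shows that $(A-z)^{-1}\to(N+K-z)^{-1}\oplus0$ for nonreal $z$. So $k$ eigenpairs of $A$ converge to those of $N+K$. By Weyl's inequality the other eigenvalues have modulus $b+O(\sqrt b)$. Hence $\sigma\to0$ and $\kappa\to\|K\|\le\tau$.

By (2.1), the limiting error is at least $2\sin(\|G\|/2)$, and $\|G\|$ can be arbitrarily close to $\pi\tau/2$. Letting $\tau\to0$ proves the claim.

## 6. SVD

Let $A$ and $\hat A$ be rectangular matrices of the same size. Suppose that $\{P_i^L\}$ and $\{P_i^R\}$ are orthogonal decompositions of the left and right spaces with $P_i^LA=AP_i^R$, so that $A$ is a direct sum of $m$ blocks. Let $\{\hat P_i^L\}$ and $\{\hat P_i^R\}$ do the same for $\hat A$. Count 0 among the singular values of any block that is not square.

**Theorem 6.1.** *Suppose that, for $i\ne j$, the singular values of block $i$ of $A$ and of block $j$ of $\hat A$ are at distance at least $\mathrm{gap}_c>\|A-\hat A\|$. Then there are unitary $U_L,U_R$ with $U_L\hat P_i^L=P_i^LU_L$ and $U_R\hat P_i^R=P_i^RU_R$ for all $i$, and*
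$$\max\big(\angle(U_L),\angle(U_R)\big)\le\frac\pi2\,\frac{\|A-\hat A\|}{\mathrm{gap}_c}.$$

*Proof.* Apply the proof of Theorem 3.1 to $\begin{bmatrix}0&A\\A^*&0\end{bmatrix}$ and its counterpart for $\hat A$, with projectors $P_i^L\oplus P_i^R$ and $\hat P_i^L\oplus\hat P_i^R$. The difference of these matrices has norm $\|A-\hat A\|$. Their eigenvalues are the singular values with both signs, so the separation is preserved.

Conjugation by $\Gamma=I\oplus(-I)$ changes the sign of both matrices, so $\Gamma V(t)\Gamma=V(-t)$. Since $w$ is even, $T$ commutes with $\Gamma$. Its polar factor therefore has the form $U_L\oplus U_R$. ∎

## 7. Self-adjoint operators

Let $\hat{\mathcal A}$ be a self-adjoint operator on a Hilbert space, possibly unbounded. Let $\mathcal A=\hat{\mathcal A}+\mathcal E$ with $\mathcal E$ bounded and self-adjoint. Let $\{\mathcal P_i\}$ and $\{\hat{\mathcal P}_i\}$ be finite or countable families of mutually orthogonal projectors that reduce $\mathcal A$ and $\hat{\mathcal A}$ respectively, each family summing strongly to $I$.

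**Theorem 7.1.** *Suppose that, for $i\ne j$, the spectra of $\mathcal A$ on $\operatorname{ran}\mathcal P_i$ and of $\hat{\mathcal A}$ on $\operatorname{ran}\hat{\mathcal P}_j$ are at distance at least $\mathrm{gap}_c>\|\mathcal E\|$. Then there is a unitary $\mathcal U$ with $\mathcal U\hat{\mathcal P}_i=\mathcal P_i\,\mathcal U$ for all $i$, whose spectrum lies in the arc $|\arg z|\le\frac\pi2\|\mathcal E\|/\mathrm{gap}_c$.*

*Proof.* Scale so that $\mathrm{gap}_c=1$, and take $\tau=\|\mathcal E\|$. By Duhamel's formula, $V(t)=e^{\mathrm it\mathcal A}e^{-\mathrm it\hat{\mathcal A}}$ has the strong derivative $\mathrm i\,e^{\mathrm it\mathcal A}\mathcal Ee^{-\mathrm it\hat{\mathcal A}}$. So (3.6) holds with strong integrals, and $\|I-T\|\le\sin\theta<1$.

We check that $\mathcal P_iT\hat{\mathcal P}_j=0$ for $i\ne j$. By the spectral theorem, each of the two restricted operators is within any $\varepsilon>0$, in norm, of an operator with an orthonormal eigenbasis and with eigenvalues in the original spectrum. For these approximations the corresponding integral vanishes by (3.5). Letting $\varepsilon\to0$ and using dominated convergence proves the claim.

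As in Lemma 2.1, $\mathcal U=T|T|^{-1}$ is unitary and intertwines the two families. Let $e^{\mathrm i\alpha}$ be in its spectrum, and choose unit vectors $v_n$ with $(\mathcal U-e^{\mathrm i\alpha})v_n\to0$. Then
$$\langle v_n,Tv_n\rangle-e^{\mathrm i\alpha}\langle v_n,|T|v_n\rangle\to0 .$$
The first term lies in the disc $|z-1|\le\sin\theta$, and $|T|$ is bounded below. Hence $|\alpha|\le\theta$. ∎
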